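# Stochastic Recursive Gradient Methods with Safeguarded Barzilai–Borwein Step Sizes: Near-Optimal Complexity without Global Smoothness or Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang and Peng state a linear rate for mini-batch SARAH with random hedge Barzilai–Borwein step sizes on smooth, strongly convex finite sums. We add a secant safeguard and prove linear convergence with neither a global smoothness constant nor strong convexity. The condition number $\kappa$ is replaced by a bound $K$ on the ratio of the two Barzilai–Borwein quotients over the same segment. For instance, it suffices that at each point all eigenvalues of the component Hessians agree within a factor $K$. Reducing the gradient norm by a factor $\varepsilon$ then costs $O((n+K\log K)\log(1/\varepsilon))$ component gradients in expectation, plus a one-time initialization term. One can always take $K\le\max\{2,\kappa\}$, and $K$ can be constant when $\kappa=\infty$. A lower bound for all randomized algorithms shows that this complexity is optimal up to logarithms in $n$ and $K$.

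**Keywords:** variance reduction · Barzilai–Borwein method · importance sampling · quasiconformal maps · oracle complexity

## 1 Introduction

Consider the convex finite-sum problem
$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad d\ge2.\tag{1}$$
Cost is the number of component gradients evaluated. Given a starting point $\widetilde w_0$, an *$\varepsilon$-solution* is a point with $\|\nabla P(w)\|\le\varepsilon\|\nabla P(\widetilde w_0)\|$.

The standard theory takes each $f_i$ to be $L$-smooth and $P$ to be $\mu$-strongly convex, and puts $\kappa=L/\mu$. Tuned SVRG [2] and SARAH [3] then cost $O((n+\kappa)\log(1/\varepsilon))$. The same bound holds for last-iterate SARAH when each component is strongly convex [4]. Momentum improves $n+\kappa$ to $n+\sqrt{n\kappa}$ [5].

Barzilai–Borwein (BB) step sizes [6] were introduced into these methods once per epoch [7, 8], and then at every inner iteration [9]. Wang, Yang and Peng [1] combine the two BB quotients into a random hedge rule, RHBB, with an importance-sampled version, RHBB+. Their Theorem 2 states that $\mathbb E\|\nabla P\|^2$ contracts by $\kappa/((m+1)\Lambda)$ per epoch, provided that
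$$\frac{m(n-b)}{b(n-1)}\Lambda^2+\Lambda\le1.\tag{2}$$
Here $m$ is the epoch length, $b$ is the batch size, and $\Lambda/L$ is their upper bound on the step size. For $b\le n/2$, a factor below one forces $bm\ge\kappa^2/8$. So the guarantee is weaker than that of a tuned constant step, although BB steps are designed to exploit local curvature.

Other adaptive analyses also retain global constants. The variance-reduced methods of [10, 11] need not know $L$, but their bounds contain it. AI-SARAH [12] is closest to our method in using implicit steps. Its theorem requires a global $\mu$, and the local smoothness constants of all $n$ components at every iteration. The deterministic secant method of [13] needs only local constants, but takes them over a region containing the whole trajectory. Bregman-SAGA [14] allows unbounded curvature, given a known reference function with additional regularity.

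We show that the variation of curvature from place to place can be removed from the rate. The model hypothesis is
$$\lambda(w)I\preceq\nabla^2f_i(w)\preceq K\lambda(w)I\qquad(i=1,\dots,n),\tag{3}$$
where the function $\lambda\ge0$ is unknown and need not be bounded above or away from zero. For example, if $\|x_i\|\le1$, then
$$f_i(w)=\tfrac14(x_i^Tw)^4+\tfrac14\|w\|^4+c_i^Tw$$
satisfies (3) with $\lambda(w)=\|w\|^2$ and $K=6$. It is neither globally smooth nor strongly convex.

Our contributions are the following.

1. We prove the linear convergence asserted in [1, Theorem 2], for a safeguarded algorithm, under strictly weaker hypotheses and for arbitrary hedge parameters. We also show that the unmodified statement is false.
2. Under (3), the cost is $O(n+K\log K)$ per halving of the gradient norm, amortized over the run. If $K$ is unknown, it is $O((n+K)\log K)$. These bounds are finite when $\kappa=\infty$. The first also beats the accelerated bound $n+\sqrt{n\kappa}$ whenever $\kappa\gg n$ and $K\log K\ll\sqrt{n\kappa}$. We know of no earlier variance-reduced bound that depends only on $n$ and $K$ in this way.
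3. We prove that every randomized algorithm needs $\Omega((n/\log 2n+K/\log K)\log(1/\varepsilon))$ queries under (3), for small $\varepsilon$.

## 2 Common Assumptions and Inequalities

Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Convexity).** Each $f_i$ is convex with a locally Lipschitz gradient, and $P$ is strictly convex.

Fix a distribution $Q=(q_1,\dots,q_n)$ with all $q_i>0$. A batch $S$ consists of independent draws from $Q$. As in [1], let $P_S^+=|S|^{-1}\sum_{i\in S}f_i/(nq_i)$.

We use update batches $S$ of size $b$ and test batches $T$ of size $b_1\ge b$. Fix also $\lambda_0\ge0$ such that $P-\frac{\lambda_0}2\|\cdot\|^2$ is convex. The choice $\lambda_0=0$ is always allowed.

For a point $w$, a unit vector $u$ and $r\ge0$, define
$$y_S=\nabla P_S^+(w+ru)-\nabla P_S^+(w),\qquad y=\mathbb Ey_S,\qquad V=\mathbb E\|y_S\|^2,$$
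$$a=\langle y,u\rangle,\qquad a_T=\langle y_T,u\rangle+\lambda_0r.$$
We write $y_i$ for a one-element batch, and $a(r)$, $V(r)$, and so on when the ray is fixed. Both $a$ and $a_T$ are continuous, nondecreasing and zero at $r=0$, and $a$ is strictly increasing.

The quotient $r/a_T$ is the first BB quotient on the segment, stabilized as in [15] if $\lambda_0>0$. The quotient $ra/V$ is a mean-square version of the second. We assume that the first rarely exceeds $K$ times the second.

**Assumption 2 (Comparable quotients).** For some $K\ge2$ and all $w,u$ and $r>0$,
$$\Pr\nolimits_T[\,V\le K\,a\,a_T\,]\ge1-\delta,\qquad \delta=2^{-27}/K.$$

Since $\lambda_0r\le a$, we have $\mathbb Ea_T\le2a$. Hence $(1-\delta)V/(Ka)\le2a$, and on every segment
$$a^2\le\|y\|^2\le V\le4Ka^2.\tag{4}$$

In (3) we allow the Hessians to be undefined or discontinuous at finitely many points of each line.

**Proposition 1.** *Under Assumption 1, each of the following implies Assumption 2. In cases (a) and (b), its inequality holds surely, for any $b\le b_1$, including $b=b_1=1$.*

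*(a) Each $f_i$ is $L_i$-smooth, $P$ is $\mu$-strongly convex, $\lambda_0=\mu$, and $K\ge\max\{2,\max_iL_i/(nq_i\mu)\}$.*

*(b) $Q$ is uniform, $\lambda_0=0$ and $K\ge2$. Either (3) holds, or each $f_i$ is $\mu$-strongly convex and $K\mu$-smooth.*

*(c) On every segment,*
$$\|y\|^2\le K_Pa^2,\qquad \mathbb E\langle y_i,u\rangle^2\le\omega a^2,\qquad \mathbb E\|y_i\|^2\le K_0a^2,$$
*with $1\le K_P,\omega\le K_0$. Moreover $\lambda_0=0$, $b=b_1=\lceil8\omega\log(2^{29}K_0)\rceil$ and $K=2(K_P+K_0/b)$.*

*Proof.* See Appendix A.

Case (a) contains the hypotheses of [1]. Case (c) permits singular component Hessians. For uniform $Q$, it applies whenever $\nabla^2f_i(w)\preceq K_0\lambda_{\min}(\nabla^2P(w))I$ for all $i,w$.

## 3 Motivation

### 3.1 The Random Hedge Barzilai–Borwein Rule

Let $\Delta w=w_k-w_{k-1}$, and let $y_{S_1},y_{S_2}$ be batch gradient differences over that segment. The rule of [1] is
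$$\eta_k=\frac{\gamma}{\max\{|S_1|,|S_2|\}}\left(\alpha_k\frac{\|\Delta w\|^2}{\langle\Delta w,y_{S_1}\rangle}+(1-\alpha_k)\frac{\langle\Delta w,y_{S_2}\rangle}{\|y_{S_2}\|^2}\right),\tag{5}$$
with $1<\tilde\alpha<\alpha_k<\hat\alpha$. In (2), $\Lambda=\gamma(\hat\alpha\kappa+1-\tilde\alpha)/\max\{|S_1|,|S_2|\}$.

This step can have negative mean. Take $f_1=\frac12\|w\|^2$ and $f_2=\frac32\|w\|^2$. Use the full index set for the update and for $S_1$, and a random singleton for $S_2$. Let $\alpha_k=5$, $\tilde\alpha=4$, $\hat\alpha=6$ and $\gamma=1/10$.

Then (2) holds for every $m$, and the stated contraction factor is $4/(m+1)$. However, each hedged step independently multiplies $w$ by $1+3\gamma/2$ or $1-7\gamma/6$, with mean $1+\gamma/6$. If every epoch begins with step size $1/10$, Jensen's inequality gives
$$\mathbb E\|\nabla P(\widetilde w_s)\|^2\ge\left[\tfrac45\left(\tfrac{61}{60}\right)^{m-1}\right]^{2s}\|\nabla P(\widetilde w_0)\|^2.$$
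This diverges for large $m$, so [1, Theorem 2] needs a modification.

### 3.2 The Secant Safeguard

We treat (5) as a proposal and check it on the segment about to be traversed. If $v_k$ is the current gradient estimate, a step of length $r$ *passes* when
$$\tfrac12\theta\|v_k\|\le a_T(r)\le\theta\|v_k\|.\tag{6}$$
For $r=\eta\|v_k\|$, this says that $\eta$ lies between $\theta/2$ and $\theta$ times its own BB quotient. The test batch is independent of the update batch, a separation also used in [13, 16].

If the proposal fails, we search for a passing length. Without global curvature bounds, the passing interval could be very narrow or very far away. The main work is to show that $O(\log K)$ tests usually suffice.

Inequality (4) says that $\nabla P$ belongs to the class of quasiconformal monotone maps studied by Kovalev and Maldonado [17] and Kovalev [18]. We apply the classical length–area method [19] to its planar sections. This locates the interval. It also shows that the interval is wide enough on most nearby rays, so we rotate the direction by a small random angle.

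## 4 Algorithm

Let $C_0$ be the absolute constant from Lemma 2 below, and set
$$\theta=\frac1{256K},\qquad\tau=\frac1{8\sqrt K},\qquad m=\lceil2^{22}K\rceil.$$

**Algorithm 1 (Safeguarded MB-SARAH-RHBB/RHBB+).**

*Input:* $\widetilde w_0$, a reference point $z\ne\widetilde w_0$, and $K,b,b_1,Q,\lambda_0$.

*Outer loop.* For $s=1,2,\dots$:

1. Set $w_0=\widetilde w_{s-1}$, $v_0=\nabla P(w_0)$ and $G=\|v_0\|$. If $G=0$, keep this snapshot and stop. Otherwise set
$$D=\|\nabla P(z)-v_0\|,\qquad\chi=\max\{D/G,G/D\},\qquad N=\lceil C_0\log(K\chi)\rceil.$$
2. *Inner loop.* For $k=0,1,\dots$, while $k<m$ and $\|v_k\|>G/4$:
   - Choose a unit vector $p_k\perp v_k$ by a fixed measurable rule. Draw $t$ uniformly from $[-\tau,\tau]$ and set $u_k=-\cos t\,v_k/\|v_k\|+\sin t\,p_k$.
   - Draw $T$, and obtain $r_k$ from the search below on the ray $w_k+ru_k$.
   - Set $w_{k+1}=w_k+r_ku_k$.
   - Draw a fresh $S$ and set $v_{k+1}=v_k+\nabla P_S^+(w_{k+1})-\nabla P_S^+(w_k)$.
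3. Let $w$ be the last inner iterate. If $\|\nabla P(w)\|\le G/2$, accept it by setting $\widetilde w_s=w$ and $z=w_0$. Otherwise set $\widetilde w_s=w_0$.

*Search.* If the proposal $\eta_k\|v_k\|$ is defined, positive and passes (6), return it. Otherwise test $\log r=\ell$, where $\ell=\log\|z-w_0\|$. Since $a_T$ is monotone, a failed test shows on which side to look. Test $\ell\pm1,\ell\pm2,\ell\pm4,\dots$ on that side until the side changes, and then bisect in $\log r$. Return the first passing length. After $N$ unsuccessful tests, return $0$.

**Remark 1.** The analysis allows any proposal computed at cost $O(b_1)$ before $t$, $T$ and $S$ are drawn. This covers RHBB and RHBB+ with arbitrary hedge parameters, and the guarantee comes from the safeguard. The stopping rule $\|v_k\|\le G/4$ is that of SARAH+ [3]. The numerical constants are not optimized.

## 5 Convergence Analysis

### 5.1 Safeguarded MB-SARAH-RHBB and MB-SARAH-RHBB+

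Assumptions 1 and 2 are in force throughout this subsection. The first lemma is a quantitative form, for gradients, of the quasisymmetry proved in [18]. We need its polynomial dependence on $K$.

**Lemma 1.** *Suppose the gradients of $P$ at $x,x',z,z'$ have pairwise distances at most $\Gamma$. Suppose also that $\|\nabla P(x)-\nabla P(x')\|$ and $\|\nabla P(z)-\nabla P(z')\|$ are at least $\Delta_0>0$. Then*
$$\left|\log\frac{\|x-x'\|}{\|z-z'\|}\right|\le CK^3(\Gamma/\Delta_0)^2.$$
*Moreover, $\|\nabla P(w)\|\to\infty$ as $\|w\|\to\infty$, and $a(r)\to\infty$ along every ray.*

*Proof.* See Appendix B.

At step $k$, put $A=\theta\|v_k\|$. Call a length $r$ *safe* if $V(r)\le KAa(r)$. In particular, $r=0$ is safe.

**Lemma 2.** *For a sufficiently large absolute constant $C_0$, the following hold conditionally on the past and on the proposal.*

*(i) The length $r_k$ is unsafe with probability at most $\delta$.*

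*(ii) If $G/4<\|v_k\|\le4G$ and $\|\nabla P(w_k)\|\le5G$, then with probability at least $1/2$ the length $r_k$ is safe and $a(r_k)\ge A/32$.*

*Proof.* See Appendix C.

These lemmas yield the result for one inner loop.

**Theorem 1.** *Conditionally on all earlier epochs, the last inner iterate satisfies $\|\nabla P(w)\|\le G/2$ with probability at least $3/4$.*

*Proof.* See Appendix D.

Let $\chi_0$ be the value of $\chi$ in the first epoch. The main theorem concerns the outer loop.

**Theorem 2.** *For every $s\ge0$,*
$$\mathbb E\|\nabla P(\widetilde w_s)\|^2\le(7/16)^s\,\|\nabla P(\widetilde w_0)\|^2.$$
*For $0<\varepsilon\le1/2$, Algorithm 1 reaches an $\varepsilon$-solution almost surely, at expected cost*
$$O\big((n+b_1K\log K)\log(1/\varepsilon)+b_1K\log\chi_0\big).$$

**Corollary 1 (Unknown $K$).** *Suppose the inequality in Assumption 2 holds surely. From each snapshot, run epochs with the guesses $2,4,8,\dots$ in place of $K$ until one is accepted. The expected cost of an $\varepsilon$-solution is*
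$$O\big((n+b_1K)\log K\,\log(1/\varepsilon)+b_1K\log\chi_0\big).$$

*Proof of both statements.* See Appendix E.

The term in $\chi_0$ is paid once, for the scale of the initial pair of points. In the classical setting, the choice $z=\widetilde w_0-\eta_0\nabla P(\widetilde w_0)$ gives $\chi_0\le\max\{\eta_0L,1/(\eta_0\mu)\}$.

Proposition 1 gives the following coefficients of $\log(1/\varepsilon)$, where condition numbers are taken to be at least $2$.

| Hypothesis | Coefficient |
|---|---|
| Hypotheses of [1] | $n+\kappa\log\kappa$ |
| Case (a), with $q_i\propto L_i$ as in [20] and $\bar\kappa=\sum_iL_i/(n\mu)$ | $n+\bar\kappa\log\bar\kappa$ |
| Condition (3) | $n+K\log K$ |
| Condition (3), no problem constant known | $(n+K)\log K$ |
| Case (c) | $n+(K_0+\omega K_P\log K_0)\log K_0$ |

Function values converge linearly as well. By Lemma 1, $P$ has a minimizer $w_*$ and the snapshots stay in a fixed bounded set. Convexity then gives $P(\widetilde w_s)-P(w_*)\le\|\nabla P(\widetilde w_s)\|\,\|\widetilde w_s-w_*\|$.

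### 5.2 Lower Bound

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. We place no span restriction on the algorithm.

**Theorem 3.** *Let $d\ge2$, $n\ge1$, $K\ge3$ and $0<\varepsilon\le(2n)^{-C}$. Suppose a randomized algorithm, started at a unit vector $\widetilde w_0$, finds an $\varepsilon$-solution with probability at least $1/2$ on every instance satisfying Assumption 1 and (3). Then in the worst case it makes at least*
$$c\left(\frac n{\log2n}+\frac K{\log K}\right)\log\frac1\varepsilon$$
*queries. The hard instances have $\chi_0\le K$ for $z=2\widetilde w_0$.*

*Proof.* See Appendix F.

Thus Theorem 2 is optimal under (3), up to logarithms. The lower bound concerns the gradient criterion of [1, Theorem 2], and its $K$-dependent instances have exponentially large $\kappa$. It does not exclude a better dependence on $K$ for the function gap, or in bounds that also contain $\log\kappa$.

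## 6 Conclusion

With a secant safeguard, mini-batch SARAH with hedged BB steps converges at a rate governed by the ratio of the two BB quotients on a common segment. Global smoothness and strong convexity are unnecessary, and under (3) the complexity is nearly optimal. When $K$ is comparable to $\kappa$ and much larger than $n$, momentum methods remain faster. We have not treated the mS2GD variant of [1], and we do not claim that the term $\omega K_P$ in case (c) is necessary.

## Appendix

### A. Proof of Proposition 1

By Jensen's inequality, $V\le\mathbb E\|y_i\|^2$.

**(a)** The function $f_i/(nq_i)$ is convex and $K\mu$-smooth. Cocoercivity gives $\|y_i\|^2\le K\mu r\langle y_i,u\rangle$. Hence $V\le K\mu ra\le Kaa_T$.

**(b)** In the strongly convex case the same argument applies, because $a_T\ge\mu r$.

Under (3), we may take $\lambda(w)=\min_i\lambda_{\min}(\nabla^2f_i(w))$. Let $H_i$ and $\bar\lambda$ be the averages of $\nabla^2f_i$ and $\lambda$ along the segment. Then $y_i=rH_iu$ and $\bar\lambda I\preceq H_i\preceq K\bar\lambda I$. It follows that $V\le K\bar\lambda ra$ and $a_T\ge\bar\lambda r$, as required.

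The same averaging, with $\lambda=\lambda_{\min}(\nabla^2P)$, proves the remark following the proposition.

**(c)** Independence gives $V\le(K_P+K_0/b)a^2=Ka^2/2$. It remains to bound $\Pr[a_T<a/2]$.

The variable $X=\langle y_i,u\rangle/a$ is nonnegative, with $\mathbb EX=1$ and $\mathbb EX^2\le\omega$. For $h>0$, the inequality $e^{-x}\le1-x+x^2/2$ gives $\mathbb Ee^{-hX}\le e^{-h+h^2\omega/2}$. Chernoff's bound with $h=1/(2\omega)$ yields
$$\Pr[a_T<a/2]\le e^{-b_1/(8\omega)}\le2^{-29}/K_0\le\delta,$$
since $K\le4K_0$. ∎

### B. Proof of Lemma 1

**An energy bound.** Fix $w$ and a two-dimensional subspace $\Pi$. For $\xi\in\Pi$, let $F(\xi)$ be the orthogonal projection of $\nabla P(w+\xi)-\nabla P(w)$ onto $\Pi$.

The map $F$ is locally Lipschitz. It is the gradient of a strictly convex function on $\Pi$, so it is injective. Almost everywhere, $H=DF$ exists and is symmetric positive semidefinite. By (4),
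$$\|Hu\|^2\le4K\langle Hu,u\rangle^2\qquad\text{for all unit }u\in\Pi.$$

Let $\lambda_1\le\lambda_2$ be the eigenvalues of $H$. If $\lambda_1=0$, taking $u$ close to the kernel forces $\lambda_2=0$. Otherwise, give $u$ squared coordinates $(\lambda_2,\lambda_1)/(\lambda_1+\lambda_2)$ in the eigenbasis. Then
$$\|Hu\|^2=\lambda_1\lambda_2,\qquad\langle Hu,u\rangle=\frac{2\lambda_1\lambda_2}{\lambda_1+\lambda_2}.$$
In either case, $\|H\|^2\le16K\det H$.

For an injective locally Lipschitz map, the area formula states that $\int_E|\det DF|$ equals the area of $F(E)$. Therefore, for every $\rho>0$,
$$\int_{\{\|F\|\le\rho\}}\|DF\|^2\le16\pi K\rho^2.\tag{7}$$

**Three points.** Let $x=w+Ru$ and $x'=w+R'u'$, with unit vectors $u,u'$ and $R,R'>0$. Put $\Delta=\|\nabla P(x)-\nabla P(w)\|$ and $\Delta'=\|\nabla P(x')-\nabla P(w)\|$. We claim that
$$\log(R/R')\le128\pi^2K\left(4K\Delta/\Delta'+\tfrac12\right)^2.\tag{8}$$

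We may assume $R'<R$. Choose $\Pi$ containing $u$ and $u'$, and set $a_0=\langle F(R'u'),u'\rangle$. By (4), $a_0\ge\Delta'/(2\sqrt K)$. For $R'<r<R$, monotonicity and (4) give
$$\langle F(ru'),u'\rangle\ge a_0,\qquad\langle F(-ru'),u'\rangle\le0,\qquad\|F(ru)\|\le2\sqrt K\Delta.$$

The image of the circle of radius $r$ thus has diameter at least $a_0$. Follow the circle from $ru$ until its image first reaches distance $a_0/2$ from $F(ru)$. On this arc, $\|F\|\le\rho:=2\sqrt K\Delta+a_0/2$. For almost every $r$, Cauchy–Schwarz along the arc gives
$$\frac{a_0^2}4\le2\pi r\int_{\{\|\xi\|=r,\ \|F\|\le\rho\}}\|DF\|^2\,ds.$$
Divide by $2\pi r$, integrate over $(R',R)$, and apply (7). The result is $\log(R/R')\le128\pi^2K(\rho/a_0)^2$, which implies (8).

Fixing $w$ and $x'$ in (8) shows that $\Delta\to\infty$ as $R\to\infty$, uniformly in $u$. By (4), also $a(r)\to\infty$.

**Four points.** One of $z,z'$, say $z$, satisfies $\|\nabla P(z)-\nabla P(x)\|\ge\Delta_0/2$. Apply (8) in both orders with base point $x$ and endpoints $x',z$. Do the same with base point $z$ and endpoints $x,z'$. All gradient differences involved lie in $[\Delta_0/2,\Gamma]$. Adding the two bounds proves the lemma. ∎

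### C. Proof of Lemma 2

**(i)** Condition also on $u_k$. The set $U$ of unsafe lengths is an open subset of $(0,\infty)$ that does not depend on $T$. Suppose it is nonempty.

Fix $r'\in U$. With probability at least $1-\delta$,
$$a_T(r')\ge\frac{V(r')}{Ka(r')}>A.$$
On this event, (6) and monotonicity force $r_k<r'$. Hence $\Pr[r_k\ge r']\le\delta$.

Now let $r'$ decrease to $\inf U$ along a sequence in $U$. The events $\{r_k\ge r'\}$ increase. Their union contains $\{r_k\in U\}$, because $\inf U\notin U$. This proves (i).

**(ii)** For each angle $t$, Lemma 1 provides radii $\rho_-<\rho_+$ with
$$a(\rho_-)=A/32,\qquad a(\rho_+)=2KA.$$
Since $\mathbb Ea_T\le2a$, Markov's inequality gives $a_T(\rho_-)<A/2$ with probability at least $7/8$. Since $V\ge a^2$, Assumption 2 gives $a_T(\rho_+)\ge2A$ with probability at least $1-\delta$.

*Width of the passing interval.* Define
$$I=\int_0^{\rho_+}a_T'(r)^2\,r\,dr.$$
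Because $b_1\ge b$, on every segment we have
$$\mathbb E\langle y_T,u\rangle^2\le\mathbb E\langle y_S,u\rangle^2\le4Ka^2.$$
Apply this to short subsegments of the ray and use $\lambda_0\le a'(r)$. For almost every $r$, we obtain $\mathbb E_Ta_T'(r)^2\le10Ka'(r)^2$.

Take $F$ as in Appendix B, with base point $w_k$ and $\Pi=\operatorname{span}(v_k,p_k)$. Then $a'(r)\le\|DF(ru_k)\|$ for almost every $(t,r)$. Also $\|F(ru_k)\|\le4K^{3/2}A$ for $r\le\rho_+$, by (4). Polar coordinates and (7) give
$$\mathbb E_{t,T}I\le\frac{10K}{2\tau}\int_{\{\|F\|\le4K^{3/2}A\}}\|DF\|^2\le CK^6A^2.$$
Thus $I\le8CK^6A^2$ with probability at least $7/8$.

The three events above hold together with probability at least $3/4-\delta$. On their intersection, the passing lengths form an interval $[r_-,r_+]\subset(\rho_-,\rho_+)$, across which $a_T$ increases by $A/2$. Cauchy–Schwarz gives $A^2/4\le I\log(r_+/r_-)$, and hence
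$$\log(r_+/r_-)\ge cK^{-6}.\tag{9}$$

*Location of the passing interval.* For a passing $r$,
$$A/32\le\|y(r)\|\le4K^{3/2}A,\qquad\frac G{1024K}\le A\le\frac G{64K}.$$
Apply Lemma 1 to the pairs $(w_k,w_k+ru_k)$ and $(w_0,z)$. We may take $\Gamma=C\sqrt K\chi G$ and $\Delta_0=cG/(K\chi)$. This yields
$$|\log r-\ell|\le CK^6\chi^4.\tag{10}$$

By (10), the doubling phase hits or brackets the interval within $O(\log(K\chi))$ tests. The bracket has length $O(K^6\chi^4)$ in $\log r$. By (9), bisection then succeeds within $O(\log(K\chi))$ further tests. None of these constants depends on $C_0$, so we can choose $C_0$ to cover both phases.

Whether $r_k$ is the proposal or is found later, it lies in $[r_-,r_+]$. Hence $a(r_k)\ge A/32$. Removing the event in (i) leaves probability at least $3/4-2\delta\ge1/2$. ∎

### D. Proof of Theorem 1

Couple the inner loop with an auxiliary loop that replaces every unsafe length by zero. By Lemma 2(i), the two loops differ with probability at most $m\delta\le1/16$. We analyze the auxiliary loop, using the martingale structure of SARAH [3].

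Write $a_k=a(r_k)$ and $e_k=v_k-\nabla P(w_k)$. Since $\|u_k+v_k/\|v_k\|\|\le\tau$, inequality (4) gives
$$\langle v_k,y(r_k)\rangle\le-\|v_k\|a_k(1-2\tau\sqrt K)=-\tfrac34\|v_k\|a_k.$$
Safety gives $V(r_k)\le\|v_k\|a_k/256$. The batch $S$ is drawn after the step is fixed, so
$$\mathbb E_S\|v_{k+1}\|^2\le\|v_k\|^2-\|v_k\|a_k,$$
$$\mathbb E_S\|e_{k+1}\|^2=\|e_k\|^2+\mathbb E_S\|y_S-y\|^2\le\|e_k\|^2+\frac{\|v_k\|a_k}{256}.$$

Let $\sigma$ be the first index at which one of the following holds:
$$\|v_k\|\le G/4,\qquad\|v_k\|>4G,\qquad\|e_k\|>G/4,\qquad k=m.$$
Sum the two inequalities up to this bounded stopping time. Since $e_0=0$,
$$\mathbb E\|v_\sigma\|^2+\mathbb E\sum_{k<\sigma}\|v_k\|a_k\le G^2,\qquad\mathbb E\|e_\sigma\|^2\le\frac{G^2}{256}.\tag{11}$$
Therefore each of the events $\|v_\sigma\|>4G$ and $\|e_\sigma\|>G/4$ has probability at most $1/16$.

For $k<\sigma$, the hypotheses of Lemma 2(ii) hold. Hence
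$$\mathbb E\big[\|v_k\|a_k\mid\text{past}\big]\ge\frac{\theta\|v_k\|^2}{64}\ge\frac{G^2}{2^{18}K}.$$
By (11), $\mathbb E\sigma\le2^{18}K$, so $\Pr[\sigma=m]\le1/16$.

Outside these four events, whose total probability is at most $1/4$, the actual loop stops at $\sigma$ and
$$\|\nabla P(w_\sigma)\|\le\|v_\sigma\|+\|e_\sigma\|\le G/2.\qquad∎$$

### E. Proofs of Theorem 2 and Corollary 1

An accepted epoch multiplies the squared gradient norm by at most $1/4$. A rejected epoch leaves it unchanged. By Theorem 1, the conditional expected factor is at most $\frac34\cdot\frac14+\frac14=\frac7{16}$.

Let $G_0,G_1,\dots$ be the gradient norms at the distinct snapshots, and let $\chi_j$ be the corresponding values of $\chi$. Until an $\varepsilon$-solution is reached, epochs start only from snapshots with $G_j>\varepsilon G_0$. There are at most $\lceil\log_2(1/\varepsilon)\rceil$ of them.

For $j\ge1$, the reference point is the preceding snapshot. Since $G_j\le G_{j-1}/2$, we have $G_j\le D\le2G_{j-1}$. Thus $\chi_j\le(G_{j-1}/G_j)^2$, and on every sample path
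$$\sum_{j:\,G_j>\varepsilon G_0}\log\chi_j\le\log\chi_0+2\log(1/\varepsilon).\tag{12}$$

An epoch from snapshot $j$ costs $O(n+b_1K\log(K\chi_j))$. Conditionally on the history up to that snapshot, the expected number of such epochs is at most $4/3$. Summing and using (12) proves Theorem 2.

For the corollary, Assumption 2 holds with every guess at least $K$. The smaller guesses together cost $O(n\log K+b_1K\log(K\chi_j))$. By Theorem 1, the remaining guesses have conditional expected cost at most
$$C\sum_{l\ge0}4^{-l}\Big(n+b_12^lK\log(2^{l+1}K\chi_j)\Big)=O\big(n+b_1K\log(K\chi_j)\big).$$
Inequality (12) still applies, and summing proves the claim. ∎

### F. Proof of Theorem 3

We hide the minimizer in nested balls. This method goes back to [21], and smooth perturbations are used for the same purpose in [22] and [23, Appendix A.3]. Here the base function is nearly conical, so its gradient decays very slowly across the scales.

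**Construction.** We use two families:

- Family I has $\beta=3/K$ and $\nu=1$.
- Family II, for $n\ge2$, has $\beta=1$ and $\nu=n$.

Let $\phi(x)=\|x\|^{1+\beta}/(1+\beta)$. Its Hessian eigenvalues are $\beta\|x\|^{\beta-1}$ and $\|x\|^{\beta-1}$. Fix a smooth radial cutoff $\psi$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge9/10$. For $\|p\|\le1/8$, put
$$g_p(x)=\psi(x)\big(\phi(x-p)-\phi(x)\big).$$
The first three derivatives of $\phi$ are bounded on $3/8\le\|x\|\le9/8$, uniformly in $d$ and $\beta\in(0,1]$. So for an absolute constant $C_1\ge2$,
$$\|\nabla g_p(x)\|,\ \|\nabla^2g_p(x)\|\le C_1\|p\|\qquad(1/2\le\|x\|\le1).\tag{13}$$

Set $\xi=\beta/(4C_1\nu)$, $M=\max\{2,\nu\}$ and $\rho=\xi/(3M)$. Let $J$ be the largest integer with $\rho^{J\beta}>4\varepsilon$. Fix a unit vector $e$.

Independently for each level $j=1,\dots,J$, draw $p_j$ uniformly from $\{l\xi e/M:1\le l\le M\}$. In Family I let $I_j=\{1,\dots,n\}$. In Family II let $I_j$ be an independent uniform singleton. Define
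$$o_0=0,\qquad o_j=o_{j-1}+\rho^{j-1}p_j,\qquad B_j=\{x:\|x-o_j\|\le\rho^j\},$$
$$h_j(x)=\rho^{(j-1)(1+\beta)}g_{p_j}\!\left(\frac{x-o_{j-1}}{\rho^{j-1}}\right),\qquad f_i=\phi+\nu\sum_{j:\,i\in I_j}h_j.$$

The $M$ possible balls $B_j$ are disjoint, and they lie within the concentric ball of half the radius of $B_{j-1}$. The function $h_j$ vanishes outside $B_{j-1}$. We have $P=\phi+\sum_jh_j$, and by induction $\phi+\sum_{l\le j}h_l=\phi(\cdot-o_j)$ on $B_j$.

In Family I, replace each $f_i$ on $B_J$ by $\frac12\rho^{J(\beta-1)}\|x-o_J\|^2$ plus the constant that makes it continuous. The gradients then match on $\partial B_J$ and are locally Lipschitz.

**Conditioning.** In Family I all components equal $P$. On $B_{j-1}\setminus B_j$, the function $P$ is a rescaling of $\phi+g_{p_j}$. On the annulus in (13), the Hessian eigenvalues of $\phi+g_{p_j}$ lie in $[3\beta/4,9/4]$, so their ratio is at most $K$. Off the rescaled annuli, the ratio is $1/\beta$ or $1$. The exceptional sphere $\partial B_J$ meets each line at most twice.

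In Family II, $g_p$ is affine for $\|x\|\le1/2$. Hence the Hessians of the $h_j$ are supported on disjoint annuli. By (13), all component Hessians have eigenvalues in $[3/4,5/4]$.

Both families therefore satisfy Assumption 1 and (3).

**Location of solutions.** On the annulus, $\|\nabla(\phi+g_{p_j})\|\ge2^{-\beta}-1/4\ge1/4$. For $\|x\|\le1/2$, this norm equals $\|x-p_j\|^\beta$. Rescaling shows that
$$\|\nabla P(x)\|\ge\rho^{J\beta}/4>\varepsilon\qquad(x\notin B_J).$$
Since $\|\nabla P(\widetilde w_0)\|=1$, every $\varepsilon$-solution lies in $B_J$. For $z=2\widetilde w_0$, we have $\chi_0=1/(2^\beta-1)\le K$.

**Counting queries.** Suppose the algorithm makes at most $Z$ queries, and fix its random seed. Treat its output as query $Z+1$, followed by arbitrary dummy queries.

Divide the run into stages. Suppose levels $1,\dots,j$ have been revealed, with $j<J$. A query $(i,x)$ with $i\notin I_{j+1}$ and $x\notin B_{j+1}$ has an answer determined by these levels. The stage ends at the first query not of this form.

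At that point, reveal level $j+1$. Continue revealing levels as long as $x$ lies in the last revealed ball and levels remain. The revealed levels now determine the answer, and the unrevealed levels remain independent of everything seen.

A fixed point lies in a fresh ball with probability at most $1/M\le1/2$. So each stage reveals at most $3$ levels in conditional expectation.

Call a stage *long* if it contains more than $\nu/4$ queries. Every stage of Family I is long. In Family II, the queries up to the end of a stage follow a sequence determined by the information at its start. The first $t$ of them end the stage with probability at most $t(1/n+1/M)=2t/n$. In both families, each stage is therefore long with conditional probability at least $1/2$.

At most $4(Z+1)/\nu+1$ long stages begin within the first $Z+1$ queries. Hence the expected number of all stages that begin by then is at most $8(Z+1)/\nu+2$. These stages reveal at most $24(Z+1)/\nu+6$ levels in expectation.

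A successful output lies in $B_J$, and so causes all $J$ levels to be revealed. Averaging over the seed gives $J/2\le24(Z+1)/\nu+6$, that is,
$$Z+1\ge\nu(J-12)/48.$$

Finally, $1/\rho=8C_1K$ in Family I and $1/\rho=12C_1n^2$ in Family II. For $\varepsilon\le(2n)^{-C}$ with $C$ large, both families have
$$J\ge200,\qquad J\ge\frac{c\log(1/\varepsilon)}{\beta\log(1/\rho)}.$$
Family I gives $Z\ge c(K/\log K)\log(1/\varepsilon)$, which suffices when $n=1$. Family II gives $Z\ge c(n/\log2n)\log(1/\varepsilon)$. Taking the larger bound proves the theorem. ∎
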